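\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How the oldest SGD algorithm converges\\ along a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

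\begin{document}
\maketitle

\begin{abstract}
When the Kaczmarz algorithm samples its equations independently, its last iterate converges at the same worst-case rate $1/T$ as the average of its iterates. We ask what is left of this when the equations come from a stationary reversible Markov chain. The worst-case error on the next equation turns out to be of order exactly $\sqrt{\log T}/T$, with no assumption on mixing, dimension or conditioning. If the chain has relaxation time $\tau$, the error on the whole system is $O(\frac\tau T\log^{3/2}\frac T\tau)$, and this is sharp once $\tau$ exceeds a fixed power of the logarithm. The average of the iterates attains $\Theta(\tau/T)$, so along a random walk averaging improves the rate.
\end{abstract}

\section{Introduction}

The theory of stochastic gradient descent (SGD) usually assumes that each step sees a fresh, independent sample. Often this is not so. The data may come from a Monte Carlo sampler or a time series, or the model may be passed between neighbors in a network, each of whom updates it on local data. The samples then follow a random walk, which can stay in one part of the dataset for a long time.

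A simple setting in which to study this is the algorithm of Kaczmarz \cite{kaczmarz}. It solves a consistent linear system $Ax=b$ by repeatedly projecting the iterate onto the solution set of one equation. With independently sampled equations \cite{sv} it is an instance of SGD \cite{nsw}, and the average of its iterates reaches error $\epsilon$ in $O(1/\epsilon)$ steps, whatever the condition number. After partial results such as \cite{attia,dd-colt}, Derezi\'nski and Dong \cite{dd} established the same bound for the last iterate.

Their paper records two explanations of this fact. The first, proposed by Gemini, appeals only to the positivity and \emph{symmetry} of the operator that propagates the second moment of the error. It did not amount to a proof. The second, found by ChatGPT, is a proof, and it uses \emph{independence}: deleting one step from a run leaves a run with the right distribution. These two properties describe different classes of algorithms. Independence fails for almost every Markov chain, whereas the symmetry survives for every reversible one. So it is natural to ask what symmetry gives by itself. We answer this with matching upper and lower bounds.

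\begin{theorem}\label{t:intro}
Let the Kaczmarz algorithm select its equations by a stationary reversible Markov chain. In the worst case over consistent systems and such chains, with errors measured as in \eqref{eq:errors}:
\begin{enumerate}
\item[(a)] The mean squared distance from the $T$-th iterate to the next selected equation is $\Theta(\sqrt{\log T}/T)$.
\item[(b)] If the relaxation time is at most $\tau$, the last iterate reaches error $\epsilon$ after $O(\frac\tau\epsilon\log^{3/2}\frac1\epsilon)$ iterations. This is tight whenever $\tau$ exceeds a fixed power of $\log\frac1\epsilon$.
\item[(c)] If the relaxation time is at most $\tau$, the average of the iterates needs $\Theta(\tau/\epsilon)$ iterations.
\end{enumerate}
\end{theorem}

Part (a) involves no parameter of the chain, which may be periodic, reducible, or too slow to mix within $T$ steps. Parts (b) and (c) concern the unmodified update: no step is damped and no sample is discarded.

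Section \ref{s:setting} formulates the problem and discusses earlier work. Section \ref{s:upper} proves the last-iterate upper bounds, Section \ref{s:lower} proves that they are sharp, and Section \ref{s:conclusions} concludes. The average iterate is treated in Appendix \ref{a:average}.

\section{From independence to reversibility}\label{s:setting}

\paragraph{Background and problem formulation.}
We keep the sampling weights of \cite{sv} and change only the dependence between the steps.

\begin{definition}\label{d:alg}
Let $A$ be an $m\times n$ matrix with nonzero rows $a_1^\top,\dots,a_m^\top$, let $Ax^*=b$, and put $\pi_i=\|a_i\|^2/\|A\|_F^2$. Let $K$ be a stochastic matrix with $\pi_iK_{ij}=\pi_jK_{ji}$, and let $i_1,i_2,\dots$ be the Markov chain with transition matrix $K$ and $i_1\sim\pi$. Starting from $x^{(0)}=0$, the algorithm computes
\[
x^{(t)}=x^{(t-1)}-\frac{a_{i_t}^\top x^{(t-1)}-b_{i_t}}{\|a_{i_t}\|^2}\,a_{i_t}.
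\]
\end{definition}

Rescaling the equations does not change the iterates. Thus any unit vectors $u_i$ and any reversible chain with positive stationary law give an instance, by taking $a_i=\sqrt{\pi_i}\,u_i$. The \emph{relaxation time} is $1/(1-\lambda_*)$, where $\lambda_*$ is the norm of $K$ on the mean-zero functions in $L^2(\pi)$. Independent sampling has relaxation time $1$.

We normalize $\|x^*\|=1$ and write $e_t=x^{(t)}-x^*$. Put
\[
P_i=\frac{a_ia_i^\top}{\|a_i\|^2},\qquad B_i=I-P_i,\qquad M=\sum_i\pi_iP_i=\frac{A^\top A}{\|A\|_F^2},
\]
so that $e_t=B_{i_t}e_{t-1}$. With $\bar e_T=\frac1T\sum_{t=1}^Te_t$, the three errors in Theorem \ref{t:intro} are
\begin{equation}\label{eq:errors}
d_T=\E\,e_T^\top P_{i_{T+1}}e_T,\qquad r_T=\E\,e_T^\top Me_T,\qquad \bar r_T=\E\,\bar e_T^\top M\bar e_T.
\end{equation}
The first is the error in predicting the next equation. The second equals $\E\|Ax^{(T)}-b\|^2/\|A\|_F^2$. Under independent sampling the two coincide, and $d_T=r_T\le3/(T+1)$ by \cite{dd}. In general they differ, and $r_T$ cannot be bounded without some mixing, as the choice $K=I$ shows.

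\begin{question}\label{q:main}
Does reversibility alone force $d_T$ to decay like $1/T$? With relaxation time $\tau$, does $r_T$ decay like $\tau/T$?
\end{question}

\paragraph{What is known.}
Schliserman and Koren \cite{sk} extended the $O(1/T)$ rate of \cite{dd} to larger step sizes, and obtained $O(\log^3T/T)$ for smooth convex losses. Their argument deletes blocks of steps, and it too requires independent samples. Analyses of SGD with Markovian data \cite{duchi,sun,bresler,even} allow more general losses or noise than we do. They are typically stated in terms of mixing or hitting times, and they rely on small step sizes, discarded samples, or strong convexity. Note that the mixing time can exceed the relaxation time by a factor of order $\log(1/\min_i\pi_i)$, which is unbounded in our setting. Bresler et al.\ \cite{bresler} showed that a slowdown proportional to the mixing time is unavoidable for least squares. Row-action solvers with dependent selection rules are known to converge linearly, at rates that depend on the system \cite{patel}. For the cyclic order, the available bounds depend on the matrix or grow with the length of the cycle \cite{evron,swartworth,yu}. We are not aware of an earlier mixing-free bound like Theorem \ref{t:intro}(a).

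\paragraph{Stationarity is not enough.}
Fix $T\ge2$ and orthonormal vectors $y_0,\dots,y_T$. Visit the $T$ equations with normals $(y_0+y_i)/\sqrt2$ cyclically, from a uniformly random start. This is a stationary Markov chain. If $e_0=y_0$, then $e_T$ has coordinate $2^{-T}$ along $y_0$ and $-1/2$ along $y_{i_1}$. Since $i_{T+1}=i_1$, we get $d_T=\frac12(\frac12-2^{-T})^2\ge\frac1{32}$. So without reversibility there is no uniform rate at all.

\paragraph{The symmetric operator behind the algorithm.}
A \emph{field} is a tuple $Y=(Y_i)_{i\le m}$ of complex $n\times n$ matrices. Products, powers and the order $\preceq$ are taken for each $i$ separately, and a single matrix is viewed as a constant field. Define
\[
\Tr Y=\sum_i\pi_i\tr Y_i,\qquad \ip YZ=\Tr(Z^*Y),\qquad (KY)_i=\sum_jK_{ij}Y_j.
\]
Let $P$, $B$ be the fields $(P_i)$, $(B_i)$, let $S=B^{1/2}$, and set
\[
\Phi(Y)=S\,K(SYS)\,S,\qquad X^{(t)}=\Phi^{t-1}(Se_0e_0^\top S).
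\]
The map $\Phi$ is completely positive and satisfies $\Phi(I)\preceq I$. By reversibility it is a self-adjoint contraction for $\ip\cdot\cdot$. Reversibility also gives $\Pr[i_t=j\mid i_{t+1}=i]=K_{ij}$, so by induction
\begin{equation}\label{eq:moments}
X^{(t)}_i=S_i\,\E[e_{t-1}e_{t-1}^\top\mid i_t=i]\,S_i,\qquad (SX^{(t)}S)_i=\E[e_te_t^\top\mid i_t=i].
\end{equation}
This is the standard second-moment recursion for a Markov jump linear system \cite{costa}, written symmetrically. Our upper bounds use only $0\preceq P_i\preceq I$ and $\tr M\le1$, which is why we distinguish $S$ from $B$.

\section{Main result and its proof}\label{s:upper}

We first state a general theorem on symmetric positive maps and apply it to the algorithm. The proof follows.

\paragraph{Notation.}
We write $\|Y\|_p=(\Tr|Y|^p)^{1/p}$ and $\Var Y=\|Y-\sum_i\pi_iY_i\|_2^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

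\begin{theorem}\label{t:main}
Let $\Psi$ be a completely positive, self-adjoint map on fields, with spectrum in $[0,1]$ and $\Psi(I)\preceq I$. Put $L=\id-\Psi$. Let $0\preceq X,V\preceq I$ satisfy $\Tr X\le1$ and $\Tr V\le1$.
\begin{enumerate}
\item[(a)] If $V\preceq L(I)$, then for every integer $k\ge1$,
\[
\ip{\Psi^kX}V\le\frac{7\sqrt{\log(\ee k)}}k.
\]
\item[(b)] If $\tau\ge1$ and $\ip{Y^2}V\le\tau\ip{LY}Y$ for all $Y\succeq0$, then for every integer $k\ge\tau$,
\[
\ip{\Psi^kX}V\le\frac{7\tau}k\log^{3/2}\frac{\ee k}\tau.
\]
\end{enumerate}
\end{theorem}

\subsection{Implications for Kaczmarz and SGD}

The following lemma supplies the hypothesis of part (b). Its one-sided version, $D=I$, is needed only in the appendix.

\begin{lemma}[Energy inequality]\label{l:energy}
Suppose that the relaxation time is at most $\tau$. For $D\in\{S,I\}$ let $\Phi_D(Y)=S\,K(SYD)\,D$, so that $\Phi_S=\Phi$, and let $\mathcal E_D(Y)=\|Y\|_2^2-\|\Phi_D(Y)\|_2^2$. Then every field $Y$ satisfies
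\[
\Var(SYD)\le\tau\,\mathcal E_D(Y),\qquad \|M^{1/2}SY\|_2^2\le4\tau\,\mathcal E_D(Y).
\]
\end{lemma}

\begin{proof}
Put $Z=SYD$. Since $\|\Phi_D(Y)\|_2\le\|KZ\|_2$, we have $\mathcal E_D(Y)\ge h_1+h_2+h_3$, where
\begin{align*}
h_1&=\|Y\|_2^2-\|SY\|_2^2=\|P^{1/2}Y\|_2^2\ge\|P^{1/2}Z\|_2^2,\\
h_2&=\|SY\|_2^2-\|Z\|_2^2\ge\|SY-Z\|_2^2,\\
h_3&=\|Z\|_2^2-\|KZ\|_2^2\ge(1-\lambda_*^2)\Var Z\ge\tau^{-1}\Var Z.
\end{align*}
Here we used that $S$ commutes with $P$, and that $(I-D)^2\preceq I-D^2$. The first claim follows. Next,
\[
\|M^{1/2}Z\|_2^2=\sum_{i,j}\pi_i\pi_j\|P_j^{1/2}Z_i\|_F^2.
\]
Writing $Z_i=Z_j+(Z_i-Z_j)$ gives $\|M^{1/2}Z\|_2\le\|P^{1/2}Z\|_2+\sqrt{2\Var Z}$. Hence $\|M^{1/2}SY\|_2\le\sqrt{h_1}+\sqrt{h_2}+\sqrt{2\tau h_3}$. The second claim follows by Cauchy--Schwarz, as $2+2\tau\le4\tau$.
\end{proof}

\begin{corollary}\label{c:upper}
For every instance of Definition \ref{d:alg} and every $T\ge2$,
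\[
d_T\le C\,\frac{\sqrt{\log T}}T.
\]
If the relaxation time is at most $\tau$ and $T\ge2\tau$, then also
\[
r_T\le C\,\frac\tau T\log^{3/2}\frac T\tau.
\]
\end{corollary}

\begin{proof}
Take $\Psi=\Phi^2$ and $k=\lfloor(T-1)/2\rfloor$. Then $X^{(T)}=\Psi^kX$ with $X\in\{X^{(1)},X^{(2)}\}$. By \eqref{eq:moments}, each $X_i$ is positive semidefinite with trace at most $1$. Since $d_T,r_T\le1$, we may assume $k\ge1$ for the first bound and $k\ge\tau$ for the second.

By \eqref{eq:moments}, $\Tr X^{(t+1)}=\E\|e_t\|^2-d_t\le\Tr X^{(t)}-d_t$. Therefore
\begin{equation}\label{eq:dT}
d_T\le\Tr X^{(T)}-\Tr X^{(T+2)}=\ip{\Psi^kX}{L(I)}.
\end{equation}
We have $0\preceq L(I)\preceq I$, and
\begin{align*}
\Tr L(I)&=\ip{I-\Phi(I)}{I+\Phi(I)}\le2\Tr(I-\Phi(I))\\
&=2\sum_{i,j}\pi_iK_{ij}\tr(P_i+P_j-P_iP_j)\le4.
\end{align*}
So Theorem \ref{t:main}(a) applies with $V=L(I)/4$.

Also $r_T=\ip{\Psi^kX}{SMS}$. For $Y\succeq0$, Lemma \ref{l:energy} with $D=S$ reads $\ip{Y^2}{SMS}\le4\tau\ip{LY}Y$. So Theorem \ref{t:main}(b) applies with $V=SMS/4$.
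\end{proof}

For the average of the iterates the logarithms disappear, as we show in Appendix \ref{a:average}.

\begin{proposition}\label{p:average}
Let $\tau\ge1$ and $T\ge2\tau$. Every instance with relaxation time at most $\tau$ has $\bar r_T\le C\tau/T$, and some such instance has $\bar r_T\ge c\tau/T$.
\end{proposition}

The upper bounds also cover SGD for noiseless least squares. Let the features $\xi_{i_t}$ follow a stationary reversible chain, let the labels be $\xi_{i_t}^\top x^*$, and use any constant step size $\eta\le1/\max_i\|\xi_i\|^2$. Then $P_i=\eta\xi_i\xi_i^\top$ satisfies $0\preceq P_i\preceq I$ and $\tr M\le1$. For instance, the first bound becomes
\[
\E\big(\xi_{i_{T+1}}^\top(x^{(T)}-x^*)\big)^2\le\frac{C\sqrt{\log T}}{\eta T}\,\|x^*\|^2.
\]

\subsection{Proof of the main result}

For a scalar $\Psi=y\in[0,1]$, part (a) is the familiar estimate $(1-y)y^k\le1/k$. Self-adjointness transfers this estimate to the norm $\|\cdot\|_2$. However, the error of the algorithm is linear in the second moment, so the relevant norm is $\|\cdot\|_1$. We therefore work in $\|\cdot\|_p$ with $p$ close to $1$, and keep track of the dependence on $p-1$.

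\begin{lemma}[Two $L^p$ estimates]\label{l:lp}
Let $L$ be as in Theorem \ref{t:main} and let $1<p\le2$.
\begin{enumerate}
\item[(i)] For $t>0$, we have $\|\ee^{-tL}\|_{p\to p}\le1$ and $\|L\ee^{-tL}\|_{p\to p}\le\dfrac2{t\sqrt{p-1}}$.
\item[(ii)] For $Y\succeq0$,
\[
\ip{LY}{Y^{p-1}}\ge\max\big\{\ip{Y^p}{L(I)},\ (p-1)\ip{L(Y^{p/2})}{Y^{p/2}}\big\}.
\]
\end{enumerate}
\end{lemma}

Both estimates are known. Part (i) follows from the sector of analyticity of Liskevich and Perelmuter \cite{lp}, which Kriegler \cite{kriegler} extended to noncommutative $L^p$ spaces. Part (ii) is a form of the Stroock--Varopoulos inequality \cite{varopoulos}; see \cite{beigi} for matrix versions. Section \ref{s:lp} gives a proof in our setting along the same lines.

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $Y=\ee^{-kL}X=\ee^{-k}\sum_j\frac{k^j}{j!}\Psi^jX\succeq0$. We have $|y^k-\ee^{-k(1-y)}|\le1/k$ on $[0,1]$, and $\|X\|_2,\|V\|_2\le1$. By the spectral theorem,
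\[
\ip{\Psi^kX}V\le\frac1k+\ip YV.
\]
Fix $\ell\ge1$ and put $p=1+1/\ell$. Every $y\ge0$ satisfies $y\le\ee^{-\ell}+\ee\,y^p$, because $y^{p-1}\ge1/\ee$ when $y\ge\ee^{-\ell}$. Since $\Tr V\le1$,
\[
\ip YV\le\ee^{-\ell}+\ee\,\ip{Y^p}V.
\]
As $\|X\|_p\le1$, H\"older's inequality and Lemma \ref{l:lp}(i) give
\[
\ip{LY}{Y^{p-1}}\le\|LY\|_p\|Y\|_p^{p-1}\le\frac{2\sqrt\ell}k.
\]
In case (a), Lemma \ref{l:lp}(ii) yields $\ip{Y^p}V\le2\sqrt\ell/k$, and we take $\ell=\log(\ee k)$. In case (b), it yields
\[
\ip{Y^p}V\le\tau\ip{L(Y^{p/2})}{Y^{p/2}}\le\frac{2\tau\ell^{3/2}}k,
\]
and we take $\ell=\log(\ee k/\tau)$. Both claims follow from $1+1/\ee+2\ee<7$.
\end{proof}

\subsection{The \texorpdfstring{$L^p$}{Lp} estimates via complex analysis}\label{s:lp}

As in \cite{dd}, the key step is Cauchy's estimate. Here the complex variable is time.

\begin{proof}[Proof of Lemma \ref{l:lp}]
Take a singular value decomposition of each block of a field $Y$. This gives $Y=\sum_\alpha s_\alpha U_\alpha$ with $s_\alpha\ge0$, where each $U_\alpha=f_\alpha g_\alpha^*$ is supported in one block. The projections $F_\alpha=f_\alpha f_\alpha^*$ sum to $I$, and so do the projections $G_\alpha=g_\alpha g_\alpha^*$. Put $Y^\sharp=\sum_\alpha s_\alpha^{p-1}U_\alpha$, so that the derivative of $\|\cdot\|_p^p$ at $Y$ is $p\re\ip\cdot{Y^\sharp}$.

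Let $c_{\alpha\beta}=\ip{\Psi U_\alpha}{U_\beta}=\overline{c_{\beta\alpha}}$. Applying $\Psi$ to the entries of the positive matrix $\left(\begin{smallmatrix}F_\alpha&U_\alpha\\U_\alpha^*&G_\alpha\end{smallmatrix}\right)$ gives a positive matrix. Testing it against $f_\beta$ and $g_\beta$, we get
\[
|c_{\alpha\beta}|\le\tfrac12\big(\ip{\Psi F_\alpha}{F_\beta}+\ip{\Psi G_\alpha}{G_\beta}\big).
\]
Summing over $\beta$, and using self-adjointness and $\Psi(I)\preceq I$, shows that $\kappa_\alpha:=\Tr F_\alpha-\sum_\beta|c_{\alpha\beta}|\ge0$. Write $c_{\alpha\beta}=|c_{\alpha\beta}|\zeta_{\alpha\beta}$ with $|\zeta_{\alpha\beta}|=1$, and let $\phi(u)=|u|^{p-2}u$. Symmetrizing in $\alpha$ and $\beta$ gives
\begin{equation}\label{eq:form}
\ip{LY}{Y^\sharp}=\sum_\alpha\kappa_\alpha s_\alpha^p+\frac12\sum_{\alpha,\beta}|c_{\alpha\beta}|\,(\zeta_{\alpha\beta}s_\alpha-s_\beta)\,\overline{\big(\phi(\zeta_{\alpha\beta}s_\alpha)-\phi(s_\beta)\big)}.
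\end{equation}

(i) For complex $u\ne0$ and $h$, write $h\bar u/|u|=h_1+\mathrm ih_2$. The real derivative $\phi'(u)[h]$ satisfies
\[
h\,\overline{\phi'(u)[h]}=|u|^{p-2}\big((p-1)h_1^2+h_2^2+\mathrm i(p-2)h_1h_2\big).
\]
This lies in the convex cone $\{w:\re w\ge2\sqrt{p-1}\,|\im w|\}$. Integrating along segments shows that every term of \eqref{eq:form} lies in this cone, and so does the sum. Hence $\re(z\ip{LY}{Y^\sharp})\ge0$ for all $Y$ whenever $|\im z|\le2\sqrt{p-1}\re z$. For such $z$ and any $Y_0$, the function $t\mapsto\|\ee^{-tzL}Y_0\|_p^p$ is nonincreasing, so $\|\ee^{-zL}\|_{p\to p}\le1$. This sector contains the disc of radius $t\sqrt{p-1}/2$ around $t>0$, and Cauchy's estimate on that disc gives (i).

(ii) For $Y\succeq0$ take $g_\alpha=f_\alpha$. Then $c_{\alpha\beta}\ge0$ and $\kappa_\alpha=\ip{F_\alpha}{L(I)}$. The first sum in \eqref{eq:form} equals $\ip{Y^p}{L(I)}$, and the second is nonnegative. By Cauchy--Schwarz applied to $\int_{s'}^su^{p/2-1}du$,
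\[
(s-s')(s^{p-1}-s'^{\,p-1})\ge\frac{4(p-1)}{p^2}\,(s^{p/2}-s'^{\,p/2})^2.
\]
Comparing with \eqref{eq:form} for the field $Y^{p/2}$ and exponent $2$ completes the proof.
\end{proof}

\section{Matching lower bounds}\label{s:lower}

The proof above loses a factor $\sqrt{\log}$ in Lemma \ref{l:lp}(i), and a further $\log$ in Lemma \ref{l:lp}(ii). We now show that one linear system can realize both losses at once.

\begin{theorem}\label{t:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\tau\ge C_0$ and $T\ge C_0\tau$, and put $\kappa=\min\{\log(T/\tau),\tau^{c_0}\}$. Then each of the inequalities
\[
d_T\ge c\,\frac{\sqrt\kappa}T,\qquad r_T\ge c\,\frac{\tau\sqrt\kappa}T\log\frac T\tau
\]
holds for some instance of Definition \ref{d:alg} with relaxation time at most $\tau$.
\end{theorem}

When $\tau\ge\log^{1/c_0}(T/\tau)$, the second inequality matches Corollary \ref{c:upper}. Taking $\tau=\log^{1/c_0}T$ in the first gives $d_T\ge c\sqrt{\log T}/T$ for all large $T$. Together with Proposition \ref{p:average}, this proves Theorem \ref{t:intro}.

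The idea is to make the error vector work as a clock. The coordinates are the vertices of a tree, and the squared error, which we call energy, drifts down the tree. It needs about $R$ random ticks to reach a prescribed depth, so its arrival time is predictable up to a relative error $1/\sqrt R$. On arrival, part of it is moved into a direction of large residual, where it stays for about $J$ relaxation times. The whole process takes $\exp(O(R+J))$ relaxation times, so both $R$ and $J$ can be logarithmic.

The difficulty is that projections destroy energy as they move it. Each tick may lose only an $O(1/R)$ fraction, while the degree of the tree must stay bounded.

\subsection{A nearly lossless tick}

Let $N=256$ and $k\ge1$. Take orthogonal spaces $H_0,\dots,H_k$ with $\dim H_j=N^j$, each with a fixed orthonormal basis. Let $\Pi_j$ and $\Pi_{\le j}$ project onto $H_j$ and $H_0\oplus\dots\oplus H_j$. A \emph{word} is a sequence $z_1\dots z_j$ with $0\le j\le k$, in which the letter $z_l$ is plus or minus a basis vector of $H_l$. Its \emph{direction} is the unit vector $u_j$, where $u_0$ is the basis vector of $H_0$ and
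\[
u_l=(u_{l-1}+z_l)/\sqrt2.
\]
A \emph{tick} is the following random walk, started at the empty word. At a word of length less than $k$, it appends a uniformly random letter with probability $4/5$, and otherwise deletes the last letter. At length $k$ it always deletes. A deletion at the empty word ends the tick. Whenever the walk reaches length $k$, we apply the projection $I-u_ku_k^\top$. Let $W$ be the product of these projections.

Let $n_j$ be the number of letters drawn at position $j$. These are the generation sizes of a Galton--Watson process whose offspring law is $\frac15(\frac45)^g$, $g\ge0$, with mean $4$ and variance $20$. Thus
\begin{equation}\label{eq:gw}
\E n_j=4^j,\qquad \E n_j^2\le3\cdot16^j.
\end{equation}

\begin{lemma}[Tick]\label{l:tick}
There are numbers $p_{jl}\ge0$ with $\sum_lp_{jl}\le1$ such that $\E\|\Pi_lWe\|^2=\sum_jp_{jl}\|\Pi_je\|^2$ for every $e$. With $\gamma=\sqrt{7/8}$, they satisfy
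\[
p_{00}\le\tfrac35,\qquad 1-p_{jj}\le64^{-j},\qquad 1-\sum_{l'\le l}p_{jl'}\le2\gamma^l\quad(j\le l\le k).
\]
\end{lemma}

\begin{proof}
The law of $W$ is invariant under signed permutations of the basis of each $H_j$, $j\ge1$. So $\E[W^\top\Pi_lW]$ commutes with all of them, and it must have the form $\sum_jp_{jl}\Pi_j$. We have $\sum_lp_{jl}\le1$ because $W$ is a contraction. A basis vector of $H_j$, $j\ge1$, is fixed by $W$ unless it is drawn as a letter, up to sign. This has probability at most $4^j/N^j$, which proves the second bound.

Now fix $h\le k$ and a unit vector $e\in H_0\oplus\dots\oplus H_h$. In the \emph{ideal tick}, the spaces $H_j$ with $j>h$ are infinite-dimensional, and every letter at such a position is a basis vector not used before. Couple the two ticks so that their word lengths, and their letters at positions up to $h$, agree. They then give the same values $\|\Pi_lWe\|$, unless two real letters at some position $j>h$ agree up to sign. By \eqref{eq:gw}, this has probability at most
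\begin{equation}\label{eq:collision}
\sum_{j>h}\frac{\E n_j^2}{2N^j}\le\frac{16^{-h}}{10}.
\end{equation}

Consider the ideal tick. A \emph{call of depth $j$} is the part of the walk from the appending of a $j$-th letter until its deletion. The whole tick is the call of depth $0$. We claim that for $j\ge h$, a call with direction $u=u_j$ acts on the component $\Pi_{\le j}$ of the current vector as $I-\omega uu^\top$. Here $\omega\in[0,1]$ depends only on the word lengths during the call, so it is independent of the past, and $\E\omega\ge\frac12$.

For $j=k$ the claim holds with $\omega=1$. For $j<k$, the call consists of a geometric number of calls of depth $j+1$. Consider one of them, with letter $z$ and parameter $\omega'$, and let $x$ be the current coordinate along $u$. The coordinate along $z$ is zero because $z$ is new. So this subcall adds
\begin{equation}\label{eq:subcall}
-\tfrac12\omega'x\,(u+z)
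\end{equation}
to the component $\Pi_{\le j+1}$. Hence $1-\omega$ is the product of the factors $1-\omega'/2$ over the subcalls, and $\E(1-\omega)=1/(1+2\E\omega')\le\frac12$. This proves the claim.

By \eqref{eq:subcall}, the subcall decreases the energy in $\Pi_{\le j}$ by $x^2(\omega'-\omega'^2/4)$, and the energy in $\Pi_{\le j+1}$ by $x^2(\omega'-\omega'^2/2)$. Since $\E\omega'^2\ge\frac12\E\omega'$, the conditional mean of the second decrease is at most $7/8$ times that of the first. Let $\Delta_j=1-\|\Pi_{\le j}We\|^2\le1$. Summing over all calls of depth $j+1$ gives $\E\Delta_{j+1}\le\frac78\E\Delta_j$ for $h\le j<k$. Returning to the real tick by \eqref{eq:collision}, we obtain
\[
1-\E\|\Pi_{\le l}We\|^2\le(7/8)^{l-h}+16^{-h}/10\qquad(h\le l\le k).
\]
For $j\le l/2$, the third bound follows by taking $e\in H_j$ and $h=\lfloor l/2\rfloor$. For $j>l/2$, it follows from the second bound. Finally, $h=0$ gives $p_{00}\le\E(1-\omega)^2+\frac1{10}\le\frac35$.
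\end{proof}

Given an integer $R\ge2$, let $k$ be the least positive integer with $2(k+1)\gamma^k\le1/(80R)$, and put $s=4^k$. Then $k\le C\log R$ and $s\le R^C$. Lemma \ref{l:tick} bounds the loss, the spread and the drift of a tick:
\begin{equation}\label{eq:tickstats}
\begin{gathered}
\sum_j\Big(1-\sum_lp_{jl}\Big)\le\frac1{80R},\qquad \sum_{j,l}p_{jl}(l-j)^2\le C,\\
\sigma:=\sum_{j,l}p_{jl}(l-j)\in\big[\tfrac14,C\big].
\end{gathered}
\end{equation}
For the spread, use $p_{jl}\le2\gamma^{l-1}$ when $l>j$, and $\sum_{l<j}p_{jl}\le64^{-j}$. For the drift, note that $\sigma\ge\frac25-2\gamma^k-\sum_jj\,64^{-j}$.

\subsection{A burst of error at a predictable time}

Fix integers $R$ and $J$ larger than a sufficiently large absolute constant. Take an orthonormal basis consisting of a vector $y_v$ for each vertex $v$ of the rooted $N$-ary tree of depth $4R$, and two more vectors $f$ and $g$. Let $e_0=y_v$ for one vertex $v$ of depth $R$. The error will always be orthogonal to $g$, so an equation with normal $g$ does nothing. The chain has three kinds of states.
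\begin{itemize}
\item There is one \emph{hub}, with normal $f$.
\item Each vertex $v$ of depth at most $4R-k$ has its own copy of the tick, in which $H_j$ is spanned by the descendants of $v$ that lie $j$ generations below it. Words of length $k$ have normal $u_k$, and shorter words have normal $g$. When the tick ends, the chain moves to the hub.
\item Each vertex $v$ of depth at least $2R$ has a \emph{path} $(v,1),\dots,(v,J)$, with $(v,1)$ adjacent to the hub. The state $(v,J)$ has normal $(y_v+f)/\sqrt2$, and the others have normal $g$. The chain moves toward the hub with probability $2/(3s)$, moves away from it (if possible) with probability $1/(3s)$, and otherwise stays.
\end{itemize}
At the hub, the chain stays with probability $1-1/s$. Given that it leaves, it starts each tick with probability $q$ and enters each path with probability $(2^J-1)q$. These probabilities must sum to one, so $1/q\asymp2^JN^{4R}$. The chain is an irreducible nearest-neighbor walk on a finite tree of states, and it is therefore reversible.

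\begin{lemma}[Burst]\label{l:burst}
The second largest eigenvalue of this chain is at most $1-c/s$. Moreover, there are $\mu\asymp sR\,2^JN^{4R}$ and $w\asymp\mu/\sqrt R$ such that
\[
\sum_{|t-\mu|\le w}d_t\ge c,\qquad \sum_{|t-\mu|\le w}r_t\ge cJs.
\]
\end{lemma}

\begin{proof}
\emph{Spectral gap.} By Cauchy interlacing, the second eigenvalue is at most the largest eigenvalue of $K$ with the row and column of the hub removed. That matrix has one block for each path and one for each tick. A path block is similar to a symmetric matrix with off-diagonal entries $\sqrt2/(3s)$ and row sums at most $1-1/(18s)$. In a tick, the expected time to delete the last letter of a word of length $j$ is at most $C4^{k-j}$. So the expected exit time from any word is at most $Cs$, and the block has spectral radius at most $1-c/s$.

\emph{Cycles.} A cycle is a stay at the hub followed by one excursion. Cycle lengths are i.i.d., with mean $\bar\ell\asymp s$ and second moment at most $Cs^2$. Indeed, a tick lasts at most $2\sum_{j\le k}n_j$ steps, so \eqref{eq:gw} applies. An excursion in a path is dominated by a first passage time of a biased walk slowed down by the factor $s$. The hub has stationary probability $s/\bar\ell\ge c$, so $M\succeq cff^\top$. At the cost of another constant factor, we condition on $i_1$ being the hub.

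By the gambler's ruin formula, an excursion in a path reaches its end with probability $1/(2^J-1)$. So in each cycle, each vertex $v$ of depth at least $2R$ is \emph{read}, meaning that $(v,J)$ is visited, with probability $q$. Reading replaces the coordinate $x$ along $y_v$ by $x/2$, and it creates the coordinate $-x/2$ along $f$. That coordinate stays until the hub removes it. Let $F_\nu$ be the squared coordinate along $f$ at the end of cycle $\nu$. The hub subtracts each $F_\nu$ from $\|e_t\|^2$, so $\sum_\nu F_\nu\le1$ on every trajectory.

\emph{The clock.} For each $j$, the sets of $j$-th generation descendants of the vertices at one depth partition the vertices $j$ levels lower. By Lemma \ref{l:tick}, the expected energies at the different depths therefore evolve, from cycle to cycle, as the law of a killed random walk started at depth $R$. At each step this walk independently receives at most one of the following marks:
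\begin{itemize}
\item a jump by $l-j$, with probability $qp_{jl}$, for each pair $j\ne l$;
\item a loss, which kills it, with probability $q(1-\sum_lp_{jl})$, for each $j$;
\item a read, with probability $3q/4$, which kills it if its depth is at least $2R$.
\end{itemize}
A mark with index $j$ is ignored if there are no ticks rooted $j$ levels above the current depth. This never happens at depths in $[k,4R-k]$. Reading removes energy $3x^2/4$ from the tree and puts $x^2/4$ along $f$, so
\[
\E F_\nu=\tfrac13\Pr[\text{the walk is killed by a read at step }\nu].
\]

Let $\nu_0=R/(q\sigma)$, and let $\delta_\nu$ be $R$ plus the sum of the jump marks up to step $\nu$. By \eqref{eq:tickstats} and Kolmogorov's inequality, there is an absolute constant $C_1$ such that, with probability at least $9/10$,
\[
|\delta_\nu-R-q\sigma\nu|\le C_1\sqrt R\qquad\text{for all }\nu\le2\nu_0.
\]
Put $\Delta=2C_1\nu_0/\sqrt R$. On this event, $\delta_\nu$ stays in $[k,4R-k]$ for $\nu\le2\nu_0$. It is below $2R$ for $\nu\le\nu_0-\Delta$, and it is at least $2R$ for $\nu\in[\nu_0+\Delta/2,\nu_0+\Delta]$. Since $q\Delta\ge c\sqrt R$, the last interval contains a read mark with probability at least $9/10$. By \eqref{eq:tickstats}, a loss mark occurs by step $2\nu_0$ with probability at most $1/10$. Hence
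\[
\sum_{|\nu-\nu_0|\le\Delta}\E F_\nu\ge\frac13\cdot\frac7{10}\ge\frac15.
\]

\emph{The delay.} After first reaching $(v,J)$, the chain waits at each of the $J$ states of the path before it returns to the hub. These waiting times are independent and geometric, with mean at least $s$. By Chebyshev's inequality, given the past, the return takes at least $Js/2$ steps with probability at least $1/2$. Let $F'_\nu=F_\nu$ if this happens in cycle $\nu$, and let $F_\nu'=0$ otherwise. Then $\sum_{|\nu-\nu_0|\le\Delta}\E F_\nu'\ge1/10$.

\emph{From cycles to steps.} Let $t_\nu$ be the last step of cycle $\nu$. By Kolmogorov's inequality, the event that $|t_\nu-\nu\bar\ell|\le\Delta\bar\ell$ for all $\nu\le2\nu_0$ fails with probability at most $C\nu_0/\Delta^2\le Cq\le1/20$. Since $\sum_\nu F'_\nu\le1$, this event carries at least $1/20$ of the last expectation. Put $\mu=\nu_0\bar\ell$ and $w=3\Delta\bar\ell$. On the event, all cycles with $|\nu-\nu_0|\le\Delta$ lie in the window $|t-\mu|\le w$. Such a cycle contributes $F_\nu$ to $e_t^\top P_{i_{t+1}}e_t$ at $t=t_\nu$, and at least $F'_\nu Js/2$ to $\sum_t(f^\top e_t)^2$. Taking expectations and using $M\succeq cff^\top$ proves both claims.
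\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

It remains to move the burst to the prescribed time $T$. Suppose that $T\ge3\mu$, and replace $K$ by $K_\theta=(1-\theta)I+\theta K$. Repeating a projection has no effect, so the errors of the new instance are
\[
r_T(\theta)=\sum_{t=1}^T\beta_t(\theta)r_t,\qquad d_T(\theta)=\theta\sum_{t=1}^T\beta_t(\theta)d_t,
\]
where $\beta_t(\theta)=\binom{T-1}{t-1}\theta^{t-1}(1-\theta)^{T-t}$. The function $T\beta_t$ is a Beta density with mean $t/(T+1)$ and variance at most $t/(T+1)^2$. For large $R$ we have $2\sqrt\mu\le w\le\mu/4$. So for $|t-\mu|\le w$, Chebyshev's inequality shows that this density gives mass at least $1/2$ to the interval
\[
\mathcal I=\Big[\frac{\mu-2w}{T+1},\frac{\mu+2w}{T+1}\Big]\subset\Big[\frac\mu{4T},\frac12\Big].
\]
The average of $\beta_t$ over $\mathcal I$ is thus at least $1/(8w)$. By Lemma \ref{l:burst}, there are $\theta,\theta'\in\mathcal I$ with
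\begin{equation}\label{eq:retimed}
r_T(\theta)\ge\frac{cJs\sqrt R}\mu,\qquad d_T(\theta')\ge\frac{c\sqrt R}T.
\end{equation}
For $\theta\in\mathcal I$ the spectrum of $K_\theta$ is nonnegative. Its relaxation time is therefore at most $Cs/\theta\le C_2T/(R\,2^JN^{4R})$, for an absolute constant $C_2$.

Now take $R=\lfloor\kappa/50\rfloor$, which is large if $C_0$ is large in terms of $c_0$. Then $RN^{4R}\le\sqrt{T/\tau}$. Let $J$ be the least integer with $R\,2^JN^{4R}\ge C_2T/\tau$. The relaxation time is then at most $\tau$, and we have $J\ge c\log(T/\tau)$ and $\mu\asymp sT/\tau$. For small $c_0$ we have $s\le R^C\le\sqrt\tau$, so the requirement $T\ge3\mu$ holds when $C_0$ is large. Substituting into \eqref{eq:retimed} completes the proof. \qed

\section{Conclusions}\label{s:conclusions}

Both parts of Question \ref{q:main} have a positive answer up to logarithmic factors, and those factors are $\sqrt{\log T}$ and $\log^{3/2}(T/\tau)$. We close with two further questions.

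\paragraph{Was symmetry the right explanation?}
It accounts for the exponent of $T$, but not for the absence of logarithms. The argument attributed to Gemini in \cite{dd} would give $\|\Psi^k-\Psi^{k+1}\|_{\op\to\op}\le C/k$ for every map in Theorem \ref{t:main}, and hence $d_T\le C/T$ by \eqref{eq:dT}. Such endpoint estimates are known to fail for general symmetric Markov semigroups, the Ornstein--Uhlenbeck semigroup being the classical example. Theorem \ref{t:lower} shows that the failure is visible in the Kaczmarz algorithm itself. So the proof in \cite{dd} had to use more than symmetry.

\paragraph{What is left open?}
When $\tau$ is smaller than a power of $\log(T/\tau)$, our bounds on $r_T$ do not match. For a large constant $\tau$, they place the worst case between $\log T/T$ and $\log^{3/2}T/T$, while for $\tau=1$ it is of order $1/T$ by \cite{dd}. We have also used $\tr M\le1$, so the dependence on the block size in block Kaczmarz remains to be determined.

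\appendix

\section{The average of the iterates}\label{a:average}

Here we prove Proposition \ref{p:average}.

\subsection{Lower bound}

We use a slowed-down independent sampler, in the spirit of \cite{bresler}. Take two orthogonal equations with $\pi_1=\tau/T$, and let $x^*=a_1/\|a_1\|$. At each step, the chain resamples its state from $\pi$ with probability $1/\tau$ and otherwise stays. Its relaxation time is $\tau$. With probability $(1-\tau/T)(1-1/T)^{T-1}\ge1/(2\ee)$, the first equation is never selected and all iterates are zero. Hence $\bar r_T\ge\tau/(2\ee T)$.

\subsection{Upper bound}

Let $\beta=1-1/T$ and $g_t=\sum_{j\ge t}\beta^{j-t}e_j$. Since $e_t=g_t-\beta g_{t+1}$,
\begin{equation}\label{eq:abel}
T\bar e_T=g_1-g_{T+1}+\frac1T\sum_{t=2}^{T+1}g_t.
\end{equation}
We will bound each $g_t$ in a quadratic form that dominates the large part of $M$. The maps $\Phi_D$ are self-adjoint contractions, and $1-y^2\le2(1-\rho y)$ for $|y|\le1$ and $0\le\rho\le1$. So
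\begin{equation}\label{eq:resolvent}
\mathcal E_D(Y)\le2\ip{(\id-\rho\Phi_D)Y}Y.
\end{equation}

\paragraph{The mean dynamics.}
Put $H=(\id-\beta\Phi_I)^{-1}S$, $G=SH$ and $\Gamma=\sum_i\pi_iG_i$. Expanding the inverse gives
\[
G_i=\sum_{j\ge0}\beta^j\,\E[B_{i_1}\cdots B_{i_{j+1}}\mid i_1=i],
\]
so $\E[g_{t+1}\mid i_1,\dots,i_t]=(KG)_{i_t}^\top e_t$. For real constant matrices $Q,Q'$, we have $\tr(Q'^\top\Gamma Q)=\ip{(\id-\beta\Phi_I)^{-1}(SQ)}{SQ'}$. Thus $\Gamma$ is symmetric and positive semidefinite. Lemma \ref{l:energy} and \eqref{eq:resolvent}, with $D=I$ and $Y=HQ$, give
\[
\Var(GQ)\le2\tau\tr(Q^\top\Gamma Q),\qquad \|M^{1/2}GQ\|_2^2\le8\tau\tr(Q^\top\Gamma Q).
\]
By Jensen's inequality, the second bound implies $\Gamma M\Gamma\preceq8\tau\Gamma$.

\paragraph{The second moment.}
Fix $t\ge1$, and put $Y=(\id-\beta^2\Phi)^{-1}X^{(t)}\succeq0$ and $Z=SYS$. Then $\Tr Z\le\Tr Y\le T$. Lemma \ref{l:energy} and \eqref{eq:resolvent} give $\Var Z\le2\tau\ip{X^{(t)}}Y\le2\tau T$. Let $Q\succeq0$ be a real matrix. Expanding $g_j=e_j+\beta g_{j+1}$ repeatedly and using \eqref{eq:moments},
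\[
\E\,g_t^\top Qg_t=\Tr\big(Z\,(I+2\beta KG)\,Q\big).
\]
Write $KG=\Gamma+K(G-\Gamma)$. The second term has mean zero, so $Z$ may be centered against it. Cauchy--Schwarz then gives
\begin{equation}\label{eq:gQg}
\E\,g_t^\top Qg_t\le T\|Q\|_\op+2T\|\Gamma Q\|_\op+4\tau\sqrt{T\tr(Q\Gamma Q)}.
\end{equation}

\paragraph{Choice of the quadratic form.}
Let $E_0$ be the spectral projection of $\Gamma$ for $[0,2\tau)$, and let $E_j$ be the one for $[2^j\tau,2^{j+1}\tau)$, $j\ge1$. Split any vector as $x=E_0x+(I-E_0)x$. Using $M\preceq I$ on the first part and $\Gamma M\Gamma\preceq8\tau\Gamma$ on the second, we get
\[
M\preceq16\sum_{j\ge0}2^{-j}E_j.
\]
Let $M_+$ be the part of $M$ with eigenvalues above $\tau/T$. Its rank is at most $T/\tau$. Let $E'_j$ project onto the image under $E_j$ of the range of $M_+$, and put $E'=\sum_jE_j'$ and $Q=\sum_j2^{-j}E'_j$. The range of $E'$ contains that of $M_+$, so $M_+=E'M_+E'\preceq E'ME'\preceq16Q$. Moreover,
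\[
\|Q\|_\op\le1,\qquad\|\Gamma Q\|_\op\le2\tau,\qquad \tr(Q\Gamma Q)\le\sum_{j\ge0}4^{-j}\cdot2^{j+1}\tau\cdot\frac T\tau=4T.
\]
By \eqref{eq:gQg}, $\E\,g_t^\top Qg_t\le13\tau T$ for every $t$. The triangle inequality in \eqref{eq:abel} gives $\E\,\bar e_T^\top Q\bar e_T\le117\tau/T$. Since $M\preceq16Q+(\tau/T)I$ and $\|\bar e_T\|\le1$, we conclude that $\bar r_T\le C\tau/T$. \qed

\end{document}
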